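\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Om}{\Omega}
\newcommand{\Oe}{\Omega_e}
\newcommand{\Gam}{\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}

\title{Stability Transfer and Full-Boundary Output Feedback for Reaction--Diffusion PDEs on Lipschitz Domains: A Commutator Approach}
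\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two stabilization theorems in Vazquez's target-domain method for constant-coefficient reaction-diffusion equations on bounded Lipschitz domains. The first transfers $L^2$ stability from a compatible stabilized domain to the plant inside it. The second gives $H^1$ stability under output feedback when the target is a ball, the whole boundary is actuated and sensed, the initial data are compatible and of class $H^1$, and the observer starts from zero. The existing proof consists of an elementary gluing step and an appeal to the backstepping theory of the ball, with its kernel equations and its estimates for four integral transformations. We keep the gluing step and replace that theory by one bounded operator $A$ satisfying $\Delta A-A\Delta=I$. The four transformations are $e^{\pm\mu A}$ and $e^{\pm\mu A^*}$. They are invertible because they are exponentials, and their $H^1$ bounds come from expanding a square. A single variational identity then treats the controller and the observer. The feedback laws are unchanged, and the output-feedback loop decays at the prescribed design rate.
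\end{abstract}

\section{Introduction}\label{sec:intro}

Backstepping stabilizes a parabolic partial differential equation (PDE) by conjugating it to a damped heat equation through a Volterra transformation~\cite{krstic}. For constant coefficients on an interval, the control and observer gains are given by Bessel functions~\cite{SK04,SK05}. Vazquez and Krstic obtained gains of the same kind on balls of any dimension~\cite{nball}.

Domains without symmetry need a further idea. Belhadjoudja~\cite{graph} applies the one-dimensional kernel directly on a domain with graph-monotone boundary. Vazquez~\cite{precursor,source} surrounds the plant by a simulated copy of its own equation, so that the two together fill a \emph{target domain} on which a design is available. This is a feedback version of an extension argument familiar in controllability theory~\cite{fursikov}.

There are two stabilization theorems in~\cite{source}. The \emph{stability transfer} theorem says that the plant inherits the $L^2$ decay estimate of any compatible target. The \emph{output-feedback transfer} theorem gives $H^1$ decay from boundary measurements, for a ball target and compatible $H^1$ data. The analytic work behind them is imported from~\cite{nball}. It supplies the target that makes the first theorem applicable to every bounded Lipschitz domain, and it supplies the well-posedness and the estimate in the second. That work derives singular hyperbolic equations for the control, inverse, and observer kernels, solves them by reduction to Bessel's equation, and bounds the resulting transformations in $L^2$ and $H^1$. We know of no shorter complete route in the literature.

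\emph{The generator.} The transformation has to shift the Laplacian by a constant $\mu$. If a bounded operator $A$ satisfies $\Delta A-A\Delta=I$, its exponential does this:
\[
\Delta e^{\mu A}=e^{\mu A}(\Delta+\mu).
\]
On the ball, a weighted radial integration has this property, as one sees by applying it to polynomials. Every estimate can then be made on $A$, whose kernel is a monomial. Bessel functions are needed only to recognize the resulting gains as the published ones. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[t]
\caption{The steps of the existing proof and their replacements.}
\label{tab:compare}
\centering
\begin{tabular}{lll}
\toprule
Step & In \cite{source} and \cite{nball} & Here \\
\midrule
Control map & kernel PDE & $\Delta A-A\Delta=I$ \\
Its inverse & inverse kernel PDE & $e^{-\mu A}$ \\
Observer maps & observer kernel PDE & $e^{\pm\mu A^*}$ \\
$H^1$ bounds & Bessel-kernel estimates & the square \eqref{eq:square} \\
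Passage to $\Om$ & gluing, restriction & the same \\
\bottomrule
\end{tabular}
\end{table}

\emph{Relation to transmutations and operational calculus.} The algebra has precedents outside control theory. Integral operators with Bessel kernels that shift a Bessel differential operator by a constant were studied by Lowndes~\cite{lowndes}. The pairing of such a differential operator with an integration is standard in the calculus of the Laguerre derivative; see~\cite{dattoli}. The closest work is that of Boguslavskaya, Kisil, and Shishkina~\cite[Sec.~3.1]{BKS}. On harmonics of degree $\ell$, our $A$ is their creation operator with parameter $\gamma=2\ell+n-1$, conjugated by $r^\ell$, and they record both its commutation relation and its exponential series. On the control side, the duality of controller and observer kernels and the cascade used in Section~\ref{sec:observer} come from~\cite{SK05,nball}.

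\emph{Contributions.} We identify $A$ as the generator of the ball design, prove that $A$ and $A^*$ each gain one derivative, and deduce one identity, \eqref{eq:key}, from which both closed loops are solved. This proves the two theorems of~\cite{source} under their original hypotheses, using only textbook facts about spherical harmonics, traces, and the heat equation. The output-feedback rate, which is unspecified in~\cite{source}, comes out as the design parameter $c$.

The simplification concerns this analytic part. The passage from a given stable target to the plant is already elementary in~\cite{source}; Section~\ref{sec:transfer} proves it in condensed form, and we claim no new idea there. The other target designs of~\cite{source} (rectangles and the Neumann-actuated ball) enter the transfer theorem through its hypothesis and are not rederived.

\emph{Organization.} Section~\ref{sec:ball} treats the ball. Section~\ref{sec:framework} describes the extended plant, and Section~\ref{sec:transfer} proves stability transfer. Output feedback is the subject of Section~\ref{sec:observer}, and Section~\ref{sec:conclusions} contains closing remarks.

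\section{The Backstepping Design on the Target Ball}\label{sec:ball}

Fix $n\ge2$ and $\eps,\lambda,c,R>0$, and put $\mu=(\lambda+c)/\eps$ and $B=\{x\in\R^n:|x|<R\}$. For an open set $O$, let $(\cdot,\cdot)_O$ be the real $L^2(O)$ product, and set
\begin{align*}
a_O(f,g)&=\eps(\nabla f,\nabla g)_O-\lambda(f,g)_O,\\
b_O(f,g)&=\eps(\nabla f,\nabla g)_O+c(f,g)_O,\\
\cW(O)&=C([0,\infty);L^2(O))\cap L^2_{\rm loc}((0,\infty);H^1(O)).
\end{align*}
The symmetric forms $a$ and $b$ belong to the plant and to the damped heat equation. We omit $O$ when $O=B$. We write $\|\cdot\|$ for the norm of $L^2$ and of operators on it, $\langle\cdot,\cdot\rangle$ for the boundary pairing of $H^{-1/2}$ with $H^{1/2}$, and $\cW_0$ for the elements of $\cW$ with values in $H^1_0$ at almost every time. Time derivatives are taken in distributions on $(0,\infty)$.

\subsection{Standard facts}\label{sec:facts}

\emph{Spherical harmonics}~\cite{ABR,AH}. Let $\{Y_{\ell,m}\}$ be a real orthonormal basis of spherical harmonics, with $\ell$ the degree, and write $f(r\omega)=\sum f_{\ell,m}(r)Y_{\ell,m}(\omega)$. Then $\|f\|^2=\sum\int_0^Rf_{\ell,m}^2r^{n-1}dr$. The functions $r^{\ell+2j}Y_{\ell,m}$, $j\ge0$, span the polynomials, which are dense in $L^2$ and $H^1$. For a polynomial $f$,
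\begin{equation}\label{eq:parseval}
\|\nabla f\|^2=\sum_{\ell,m}\int_0^R\!\Bigl[(f_{\ell,m}')^2+\frac{\ell(\ell+n-2)}{r^2}f_{\ell,m}^2\Bigr]r^{n-1}dr.
\end{equation}

\emph{Traces}~\cite{leoni}. On a bounded Lipschitz domain $O$, functions smooth up to the boundary are dense in $H^1(O)$, and the Gauss--Green formula holds. The trace $H^1(O)\to H^{1/2}(\partial O)$ is bounded, has kernel $H^1_0(O)$, and has a bounded right inverse.

\emph{The heat equation}~\cite[Secs.~6.3, 7.1]{evans}. Given $w_0\in L^2$ and $h\in L^2(0,\infty;L^2)$, exactly one $w\in\cW_0$ satisfies $w(0)=w_0$ and
\begin{equation}\label{eq:heat}
\tfrac{d}{dt}(w,\psi)+b(w,\psi)=(h,\psi),\qquad\psi\in H^1_0.
\end{equation}
If $h=0$, then $\|w(t)\|\le e^{-ct}\|w_0\|$. (In the class $\cW_0$, this bound and uniqueness follow from the energy identity on $[\tau,t]$ as $\tau\downarrow0$.) If $w_0\in H^1_0$, then $w$ is continuous in $H^1_0$, $w_t$ is locally square integrable in time with values in $L^2$, and
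\begin{multline}\label{eq:heat-reg}
e^{2ct}\|w(t)\|_{H^1}^2+\int_0^te^{2cs}\|w(s)\|_{H^2}^2\,ds\\
\le C_0\Bigl(\|w_0\|_{H^1}^2+\int_0^te^{2cs}\|h(s)\|^2\,ds\Bigr).
\end{multline}
Here $C_0$ depends only on $n,R,\eps$. Indeed, multiplying the equation for $W=e^{ct}w$ by $-\Delta W$ gives $\frac{d}{dt}\|\nabla W\|^2+\eps\|\Delta W\|^2\le\eps^{-1}e^{2ct}\|h\|^2$, and on $H^2\cap H^1_0$ the norms $\|\nabla W\|$ and $\|\Delta W\|$ are equivalent to those of $H^1$ and $H^2$.

\subsection{The gains and their generator}

The design of~\cite{nball,source} is expressed through the kernel
\begin{equation}\label{eq:kernel}
K_\ell(r,s)=-\mu s\Bigl(\frac sr\Bigr)^{\ell+n-2}\frac{I_1(\zeta)}{\zeta},\quad\zeta=\sqrt{\mu(r^2-s^2)},
\end{equation}
where $I_1(\zeta)/\zeta=\frac12\sum_{k\ge1}(\zeta^2/4)^{k-1}/(k!\,(k-1)!)$. Its Dirichlet feedback $\cF$ and output injection $\cP$ are
\begin{align}
(\cF f)_{\ell,m}&=\int_0^RK_\ell(R,s)f_{\ell,m}(s)\,ds,\label{eq:F}\\
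(\cP y)_{\ell,m}(r)&=\eps\,(R/r)^{n-1}K_\ell(R,r)\,y_{\ell,m}.\label{eq:P}
\end{align}
The multiplier in \eqref{eq:P} is the observer gain $p_\ell(r)$ of~\cite{source}. We take these formulas as definitions and assume nothing about them. Our tool is the operator
\begin{equation}\label{eq:A}
(Af)_{\ell,m}(r)=\frac12\int_0^rs\Bigl(\frac sr\Bigr)^{\ell+n-2}f_{\ell,m}(s)\,ds.
\end{equation}

\begin{lemma}[The generator]\label{lem:A}
The operator $A$ is bounded from $L^2$ to $H^1$, and its $L^2$ adjoint $A^*$ is bounded from $L^2$ to $H^1_0$. Moreover, $A$ preserves polynomials, and on them
\begin{equation}\label{eq:comm}
\Delta A-A\Delta=I.
\end{equation}
\end{lemma}

\begin{proof}
Since $(s/r)^\ell\le1$, the Cauchy--Schwarz inequality gives
\[
r^{n-1}(Af)_{\ell,m}(r)^2\le\frac{r^3}{4n}\int_0^Rf_{\ell,m}^2s^{n-1}ds,
\]
so $\|A\|\le R^2/(4\sqrt n)$. By Fubini's theorem,
\[
(A^*f)_{\ell,m}(r)=\frac12\int_r^Rs\Bigl(\frac rs\Bigr)^{\ell}f_{\ell,m}(s)\,ds.
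\]
Fix $\ell,m$, and put $e_j=r^{\ell+2j}Y_{\ell,m}$ and $\kappa_j=2(2\ell+2j+n)$. Then
\begin{gather*}
\Delta e_0=0,\qquad\Delta e_{j+1}=(j+1)\kappa_je_j,\\
Ae_j=\frac{e_{j+1}}{\kappa_j},\qquad A^*e_j=\frac{R^{2j+2}e_0-e_{j+1}}{4(j+1)}.
\end{gather*}
Hence $\Delta Ae_j=(j+1)e_j$ and $A\Delta e_j=je_j$, which proves \eqref{eq:comm}. These formulas also show that, for a polynomial $f$, both $Af$ and $A^*f$ are polynomials, and $A^*f$ vanishes on $\partial B$.

For such an $f$, let either $g=(Af)_{\ell,m}$ and $\alpha=\ell+n-2$, or $g=(A^*f)_{\ell,m}$ and $\alpha=-\ell$. In both cases
\[
g'+\frac\alpha rg=\pm\frac r2f_{\ell,m},\qquad\alpha(\alpha-n+2)=\ell(\ell+n-2).
\]
Squaring the first relation and using the second,
\begin{multline}\label{eq:square}
\frac{r^2}{4}f_{\ell,m}^2\,r^{n-1}
=\Bigl[(g')^2+\frac{\ell(\ell+n-2)}{r^2}g^2\Bigr]r^{n-1}\\
+\bigl(\alpha r^{n-2}g^2\bigr)'.
\end{multline}
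The last term has nonnegative integral over $(0,R)$. In the first case this is because $\alpha\ge0$ and $g(0)=0$. In the second, $g(R)=0$ and $\ell g(0)=0$. Integrating and summing with \eqref{eq:parseval}, we find
\[
\|\nabla Af\|\le\tfrac R2\|f\|,\qquad\|\nabla A^*f\|\le\tfrac R2\|f\|.
\]
Density of the polynomials in $L^2$ finishes the proof.
\end{proof}

\subsection{The transformation as an exponential}

Set $\cT=e^{\mu A}$. By Lemma~\ref{lem:A}, the exponential series converges in operator norm on $L^2$ and on $H^1$. Thus $\cT$ is an automorphism of both spaces, with inverse $e^{-\mu A}$. In the same way, $\cT^*=e^{\mu A^*}$ is an automorphism of $L^2$ and of $H^1_0$.

\begin{proposition}[Intertwining identity]\label{prop:key}
For all $f\in H^1$ and $\psi\in H^1_0$,
\begin{equation}\label{eq:key}
b(\cT f,\psi)=a(f,\cT^*\psi).
\end{equation}
The maps $\cF:L^2\to H^{1/2}(\partial B)$ and $\cP:H^{-1/2}(\partial B)\to L^2$ are bounded, and
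\begin{equation}\label{eq:gains}
\cF f=(f-\cT f)|_{\partial B},\qquad(\cP y,f)=\eps\langle y,\cF f\rangle.
\end{equation}
\end{proposition}

\begin{proof}
By density it suffices to prove \eqref{eq:key} for a polynomial $f$. Induction on \eqref{eq:comm} gives $\Delta A^kf=A^k\Delta f+kA^{k-1}f$. Pair this with $\psi$ and integrate by parts. Since $\psi$ and $(A^*)^k\psi$ lie in $H^1_0$, there are no boundary terms:
\[
(\nabla A^kf,\nabla\psi)=(\nabla f,\nabla(A^*)^k\psi)-k(A^{k-1}f,\psi).
\]
Summation with weights $\mu^k/k!$ yields
\[
(\nabla\cT f,\nabla\psi)=(\nabla f,\nabla\cT^*\psi)-\mu(\cT f,\psi),
\]
which is \eqref{eq:key}, because $\eps\mu=\lambda+c$.

By induction on \eqref{eq:A}, the radial kernel of $A^k$, $k\ge1$, is
\[
\frac s2\Bigl(\frac sr\Bigr)^{\ell+n-2}\frac{1}{(k-1)!}\Bigl(\frac{r^2-s^2}{4}\Bigr)^{k-1}.
\]
Summing with the same weights shows that $I-\cT$ has kernel \eqref{eq:kernel}. This operator is $A$ times a bounded operator on $L^2$, so it is bounded from $L^2$ to $H^1$. Taking the trace at $r=R$ gives the assertions about $\cF$. Finally, \eqref{eq:F} and \eqref{eq:P} say, mode by mode, that $\cP=\eps\cF^*$.
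\end{proof}

\begin{corollary}[State feedback on the ball]\label{cor:ball}
For each $v_0\in L^2$, exactly one $v\in\cW$ satisfies $v(0)=v_0$, $v|_{\partial B}=\cF v$ for almost every $t$, and
\begin{equation}\label{eq:ball}
\tfrac{d}{dt}(v,\varphi)+a(v,\varphi)=0,\qquad\varphi\in H^1_0.
\end{equation}
It obeys $\|v(t)\|\le C_{\cT}e^{-ct}\|v_0\|$, where $C_{\cT}=\|\cT\|\,\|\cT^{-1}\|$.
\end{corollary}

\begin{proof}
Put $w=\cT v$ and $\varphi=\cT^*\psi$; both substitutions are bijective. By \eqref{eq:gains}, the boundary condition means $w\in\cW_0$. By \eqref{eq:key}, equation \eqref{eq:ball} is \eqref{eq:heat} with $h=0$.
\end{proof}

\section{The Extended Plant}\label{sec:framework}

This section recalls the setting of~\cite{source}.

\subsection{Plant, target, and compatibility}

The plant is $u_t=\eps\Delta u+\lambda u$ on a bounded Lipschitz domain $\Om\subset\R^n$. A part of $\partial\Om$ has Dirichlet or Neumann actuation. The rest, which may be empty, has homogeneous conditions of these types.

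\begin{definition}[Target configuration]\label{def:target}
Let $D\supset\Om$ be a bounded Lipschitz domain whose boundary is divided into an uncontrolled part $\Sigma_u$ and a controlled part $\Sigma_c$. A feedback assigns to a state $v$ a Dirichlet datum $G[v]$ on a set $\Sigma_D\subset\partial D$ and a Neumann datum $N[v]$ on its complement, both zero on $\Sigma_u$. Put $V_D=\{\varphi\in H^1(D):\varphi|_{\Sigma_D}=0\}$. A \emph{target solution} is a function $v\in\cW(D)$ with $v|_{\Sigma_D}=G[v]$ for almost every $t$ and
\begin{equation}\label{eq:target}
\tfrac{d}{dt}(v,\varphi)_D+a_D(v,\varphi)=\eps\langle N[v],\varphi\rangle,\qquad\varphi\in V_D.
\end{equation}
These data form a \emph{target configuration} if each $v_0\in L^2(D)$ is the initial value of exactly one target solution, and
\begin{equation}\label{eq:target-decay}
\|v(t)\|_{L^2(D)}\le C_De^{-ct}\|v_0\|_{L^2(D)},\qquad t\ge0.
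\end{equation}
\end{definition}

\begin{assumption}[Compatibility]\label{ass:compat}
The set $\Oe=D\setminus\overline\Om$ is a finite union of bounded Lipschitz domains. It is separated from $\Om$ by the Lipschitz interface $\Gam=\partial\Om\cap D$, whose junctions with $\partial D$ have zero surface measure. The shared boundary $\partial\Om\cap\partial D$ is contained in $\Sigma_u$, and plant and target have the same condition there. The plant is actuated exactly on $\Gam$, where the complementary boundary quantity is measured.
\end{assumption}

By Corollary~\ref{cor:ball}, the choice $D=B$, $\Sigma_D=\Sigma_c=\partial B$, $G=\cF$ is a target configuration with $C_D=C_{\cT}$. It is compatible with the plant exactly when $\overline\Om\subset B$ and all of $\partial\Om$ is actuated and sensed.

\subsection{The coupled system and its weak solutions}

The controller simulates $z_t=\eps\Delta z+\lambda z$ on $\Oe$. Along $\Gam$, the states $u$ and $z$ share their trace and their flux. Of these two quantities, one is the plant's input and the other is its output. On $\partial D$, the target conditions are imposed on the function $\cJ(u,z)$, which equals $u$ in $\Om$ and $z$ in $\Oe$.

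\begin{definition}\label{def:weak}
A pair $(u,z)\in\cW(\Om)\times\cW(\Oe)$ is a \emph{weak solution} of the coupled system if, with $v=\cJ(u,z)$:
(i) $u|_\Gam=z|_\Gam$ for almost every $t$;
(ii) for almost every $t$, the traces of $u$ and $z$ on their respective parts of $\Sigma_D$ equal $G[v]$;
(iii) for all $\varphi\in V_D$,
\begin{multline}\label{eq:broken}
\tfrac{d}{dt}\bigl[(u,\varphi)_\Om+(z,\varphi)_{\Oe}\bigr]+a_\Om(u,\varphi)+a_{\Oe}(z,\varphi)\\
=\eps\langle N[v],\varphi\rangle.
\end{multline}
\end{definition}

Equality of the fluxes is expressed by the absence of an interface term in \eqref{eq:broken}.

\section{Well-Posedness and Transfer of Stability}\label{sec:transfer}

\begin{lemma}[Gluing]\label{lem:glue}
Under Assumption~\ref{ass:compat}, $\cJ$ is an isometry of $L^2(\Om)\oplus L^2(\Oe)$ onto $L^2(D)$. It maps the pairs in $H^1(\Om)\oplus H^1(\Oe)$ with equal traces on $\Gam$ isometrically onto $H^1(D)$, and it preserves traces on $\partial D$.
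\end{lemma}

\begin{proof}
The first claim holds because $\Gam$ has zero volume. For an $H^1$ pair and $\Psi\in C_c^\infty(D)^n$, the Gauss--Green formula on each side of $\Gam$ gives
\[
\int_D\bigl[\cJ(u,z)\operatorname{div}\Psi+\cJ(\nabla u,\nabla z)\cdot\Psi\bigr]=\int_\Gam(u-z)\,\Psi\cdot n_\Om,
\]
where $n_\Om$ is the outer normal of $\Om$. Equal traces therefore imply $\nabla\cJ(u,z)=\cJ(\nabla u,\nabla z)$. Conversely, the two restrictions of $v\in H^1(D)$ have equal traces on $\Gam$ and the trace of $v$ on $\partial D$, since this is true for smooth $v$.
\end{proof}

\begin{theorem}[Stability transfer]\label{thm:main}
Suppose that the plant is compatible with a target configuration. For all $u_0\in L^2(\Om)$ and $z_0\in L^2(\Oe)$, the coupled system has exactly one weak solution with these initial values, and for $t\ge0$,
\begin{equation}\label{eq:main}
\|u(t)\|_{L^2(\Om)}\le C_De^{-ct}\bigl(\|u_0\|_{L^2(\Om)}^2+\|z_0\|_{L^2(\Oe)}^2\bigr)^{1/2}.
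\end{equation}
For $z_0=0$, this reads $\|u(t)\|_{L^2(\Om)}\le C_De^{-ct}\|u_0\|_{L^2(\Om)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:glue}, $\cJ$ maps the pairs satisfying Definition~\ref{def:weak}(i) bijectively onto $\cW(D)$. It turns (ii) into $v|_{\Sigma_D}=G[v]$ and (iii) into \eqref{eq:target}. Weak solutions thus correspond one-to-one to target solutions, and \eqref{eq:main} follows from \eqref{eq:target-decay} and $\|u\|_{L^2(\Om)}\le\|v\|_{L^2(D)}$.
\end{proof}

In particular, by Corollary~\ref{cor:ball}, estimate \eqref{eq:main} holds with the single constant $C_{\cT}\le\exp(\mu R^2/(2\sqrt n))$ for every Lipschitz domain with $\overline\Om\subset B$ that is actuated and sensed on its whole boundary.

\section{Output Feedback by the Adjoint Transformation}\label{sec:observer}

\subsection{The loop}

Let $\overline\Om\subset B$, so that $\Gam=\partial\Om$. In the controller of~\cite{source}, the plant receives the Dirichlet input $z|_\Gam$, and its measured flux is the Neumann datum of $z$ on $\Gam$. The feedback is evaluated on an observer state $\hat v$:
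\begin{align}
\hat v_t&=\eps\Delta\hat v+\lambda\hat v+\cP\tilde y&&\text{in }B,\label{eq:of1}\\
z&=\hat v=\cF\hat v&&\text{on }\partial B,\label{eq:of2}\\
\tilde y&=\partial_r(z-\hat v)&&\text{on }\partial B.\label{eq:of3}
\end{align}

Write $v=\cJ(u,z)$ and $\tilde v=v-\hat v$. As usual for weak solutions, we interpret the normal derivative in \eqref{eq:of3} by Green's formula. A \emph{weak solution} of the loop thus consists of a pair $(u,z)\in\cW(\Om)\times\cW(\Oe)$ satisfying Definition~\ref{def:weak}(i) and (iii), with $V_D=H^1_0$ and $N=0$, together with $\hat v\in\cW$ and $\tilde y\in L^1_{\rm loc}((0,\infty);H^{-1/2}(\partial B))$, such that \eqref{eq:of2} holds for almost every $t$ and
\begin{align}
\tfrac{d}{dt}(\hat v,\varphi)+a(\hat v,\varphi)&=(\cP\tilde y,\varphi),\label{eq:obs-weak}\\
\tfrac{d}{dt}(\tilde v,f)+a(\tilde v,f)&=\eps\langle\tilde y,f\rangle-(\cP\tilde y,f)\label{eq:flux-weak}
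\end{align}
for all $\varphi\in H^1_0$ and $f\in H^1$. For $f\in H^1_0$, identity \eqref{eq:flux-weak} is the difference of \eqref{eq:broken} and \eqref{eq:obs-weak}. Its only additional content is \eqref{eq:of3}.

\subsection{Output-feedback stability}

Let $E_\Gam:H^{1/2}(\Gam)\to H^1(\Oe)$ be a bounded lifting of traces on $\Gam$ whose values vanish on $\partial B$. It exists because $\Gam$ and $\partial B$ are disjoint compact sets.

\begin{theorem}[Output-feedback transfer]\label{thm:of}
Let $\Om$ be a Lipschitz domain with $\overline\Om\subset B$, with Dirichlet actuation and flux measurement on all of $\Gam=\partial\Om$. Let $u_0\in H^1(\Om)$ and $z_0\in H^1(\Oe)$ satisfy $u_0|_\Gam=z_0|_\Gam$ and $z_0|_{\partial B}=0$, and let $\hat v(0)=0$. Then the loop has exactly one weak solution, and for $t\ge0$,
\begin{multline}\label{eq:of-est}
\|u(t)\|_{H^1(\Om)}\le\|v(t)\|_{H^1}+\|\tilde v(t)\|_{H^1}\\
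\le Me^{-ct}\bigl(\|u_0\|_{H^1(\Om)}^2+\|z_0\|_{H^1(\Oe)}^2\bigr)^{1/2},
\end{multline}
where $M$ depends only on $n,R,\eps,\lambda,c$. If $z_0=E_\Gam(u_0|_\Gam)$, then
\begin{equation}\label{eq:of-lift}
\|u(t)\|_{H^1(\Om)}\le C_\Gam Me^{-ct}\|u_0\|_{H^1(\Om)},
\end{equation}
where $C_\Gam$ depends only on the norms of $E_\Gam$ and of the trace on $\Gam$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:glue}, $v_0=\cJ(u_0,z_0)$ lies in $H^1_0$, and the conditions on $(u,z)$ say that $v\in\cW$ satisfies \eqref{eq:ball}. That equation follows by adding \eqref{eq:obs-weak} and \eqref{eq:flux-weak}, so it may be dropped. Change unknowns by
\[
\hat w=\cT\hat v,\qquad\tilde v=\cT^*\tilde w.
\]
By \eqref{eq:gains}, the requirements $v,\hat v\in\cW$ and \eqref{eq:of2} are equivalent to $\hat w,\tilde w\in\cW_0$. The initial values are $\hat w(0)=0$ and $\tilde w(0)=e^{-\mu A^*}v_0\in H^1_0$.

Change test functions by $\varphi=\cT^*\psi$ and $g=\cT f$. Proposition~\ref{prop:key} and the symmetry of $a$ and $b$ give
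\begin{gather*}
a(\hat v,\varphi)=b(\hat w,\psi),\qquad a(\tilde v,f)=b(\tilde w,g),\\
\eps\langle\tilde y,f\rangle-(\cP\tilde y,f)=\eps\langle\tilde y,f-\cF f\rangle=\eps\langle\tilde y,g\rangle.
\end{gather*}
Hence \eqref{eq:obs-weak}--\eqref{eq:flux-weak} are equivalent to
\begin{align}
\tfrac{d}{dt}(\hat w,\psi)+b(\hat w,\psi)&=(\cT\cP\tilde y,\psi),&&\psi\in H^1_0,\label{eq:casc1}\\
\tfrac{d}{dt}(\tilde w,g)+b(\tilde w,g)&=\eps\langle\tilde y,g\rangle,&&g\in H^1.\label{eq:casc2}
\end{align}

For $g\in H^1_0$, equation \eqref{eq:casc2} is \eqref{eq:heat} with $h=0$. It has exactly one solution $\tilde w$, and \eqref{eq:heat-reg} applies to it. By Green's formula, \eqref{eq:casc2} then holds for every $g\in H^1$ if and only if $\tilde y=\partial_r\tilde w|_{\partial B}$. With this $\tilde y$, the source $h=\cT\cP\tilde y$ satisfies $\|h\|\le C\|\tilde w\|_{H^2}$, so
\[
\int_0^\infty e^{2cs}\|h(s)\|^2ds\le C\|v_0\|_{H^1}^2.
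\]
Here and below, $C$ depends only on $n,R,\eps,\lambda,c$. Now \eqref{eq:casc1} is \eqref{eq:heat} with this source, and it has exactly one solution $\hat w$. This proves existence and uniqueness. Applying \eqref{eq:heat-reg} to each of the two equations gives
\[
\|\tilde w(t)\|_{H^1}+\|\hat w(t)\|_{H^1}\le Ce^{-ct}\|v_0\|_{H^1}.
\]
Since $\tilde v=\cT^*\tilde w$ and $v=\cT^{-1}\hat w+\tilde v$, estimate \eqref{eq:of-est} follows from Lemma~\ref{lem:glue}.

Finally, let $L$ be the norm of the map $u_0\mapsto E_\Gam(u_0|_\Gam)$ from $H^1(\Om)$ to $H^1(\Oe)$. Then \eqref{eq:of-est} gives \eqref{eq:of-lift} with $C_\Gam=(1+L^2)^{1/2}$.
\end{proof}

\emph{The constants.} In~\cite{source}, the estimate is stated with constants $M_{\rm of}$ and $c_{\rm of}$ of the output-feedback loop on the ball, whose existence is quoted from~\cite{nball}. The first step of the proof shows that $(v,\hat v)$ solves that loop, so any constants valid on the ball may replace $M$ and $c$ in \eqref{eq:of-est}--\eqref{eq:of-lift}. The remaining steps prove that such constants exist, with $c_{\rm of}=c$.

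\section{Conclusions}\label{sec:conclusions}

For constant coefficients, the Dirichlet backstepping design on the ball is generated by the radial integration \eqref{eq:A}. The commutator \eqref{eq:comm} takes the place of the kernel equations, and the square \eqref{eq:square} takes the place of the kernel estimates. Placing the state in the first argument of \eqref{eq:key} solves the control problem, and placing the estimation error in the second solves the observer problem. Together with gluing, this yields stability transfer for every compatible target, and output-feedback stabilization from compatible $H^1$ data on every bounded Lipschitz domain with full-boundary actuation and sensing.

The argument uses the fact that plant and target system differ by a constant multiple of the identity. It does not address spatially varying reaction coefficients, or output feedback with sensors on only part of the boundary.

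\end{document}
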